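\documentclass[11pt]{article}
\usepackage{fullpage,natbib,amsthm,amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mathe}{\mathrm{e}}
\newcommand{\nrm}[1]{\lVert #1\rVert_\infty}
\newcommand{\QED}{\hfill\ensuremath{\square}}

\title{A Short Proof of Minimax Optimality for Local Glivenko-Cantelli}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cohen, Kontorovich and Weiss gave two theorems on the optimality of the
empirical mean for estimating infinitely many Bernoulli parameters in the
supremum norm: one on which families are learnable, and one on the minimax
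risk. We give short, self-contained proofs of both. The first comes from
reversing a single sign. The second comes from one explicit perturbation,
which produces both terms of the lower bound at once. It also removes a
logarithmic loss and a side condition on the sample size. The minimax
statement as printed fails at two extremes of its parameter range, and we
prove it, up to constants, wherever it is true.
\end{abstract}

\section{Introduction}

The local Glivenko-Cantelli problem of \citet{CK23} concerns an unknown
sequence $p\in[0,1]^\N$, observed through $n$ independent draws
$X^{(1)},\dots,X^{(n)}$ from
\[
\mu(p)=\bigotimes_{j\in\N}\operatorname{Bernoulli}(p_j).
\]
The Empirical Mean Estimator (EME) is $\hat p=\frac1n\sum_i X^{(i)}$, and its
risk is $\Delta_n(p)=\E\nrm{\hat p-p}$. Two functionals govern this risk.
With $\dot p_j=\min\{p_j,1-p_j\}$, and with $\sigma$ ranging over the
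permutations of $\N$, they are
\[
S(p)=\inf_\sigma\sup_{j}\ \dot p_{\sigma(j)}\log(j+1),
\qquad
T(p)=\inf_\sigma\sup_{j}\frac{\log(j+1)}{\log(1/\dot p_{\sigma(j)})}.
\]
\citeauthor{CK23} proved that $\Delta_n(p)\to0$ exactly when $T(p)<\infty$,
in which case $\Delta_n(p)$ is eventually of order $\sqrt{S(p)/n}$.
\citet{BV24} then found its order for every $n$.

\citet{CKW25} asked whether another estimator could do better, and answered
with two theorems. The first says that a learnable family with a decay
property and a symmetry property contains only sequences with $T(p)<\infty$.
The second, which gives their paper its title, is a lower bound on the
minimax risk
\[
R_n(s,t)=\inf_{\tilde p}\sup_{p\in\calP_{s,t}}\E\nrm{\tilde p-p},
\qquad
\calP_{s,t}=\{p\in[0,1]^\N: S(p)\le s,\ T(p)\le t\}.
\]

\paragraph{Our contributions.}
We reprove both theorems from first principles; the complete arguments are
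Sections~\ref{sec:one} and~\ref{sec:two}.

The original proof of the first theorem identifies the Bayes-optimal decoder
of an infinite sign vector. It uses the Neyman--Pearson lemma, a monotonicity
property of inclusion--exclusion, and the Borel--Cantelli lemma. We only add
up the probabilities of disjoint events (Theorem~\ref{thm:learn}).

The original proof of the second theorem places a bump on a step profile and
defines the height of the bump by an equation between divergences. It
estimates the solution in two regimes, one of them through the Lambert
function, checks membership in $\calP_{s,t}$ in each, and treats $t\ge n$ by
a third argument. We keep the profile, but take the step at the level $u$
where the constraints on $S$ and $T$ meet, so that $s/u=t\log(1/u)$. The two
terms of the lower bound then come from the two halves of the inequality
\[
\log(1+\delta/u)\le\min\{\delta/u,\ \log(1/u)\},\qquad u+\delta\le1,
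\]
and the height of the bump can be written down in advance
(Theorem~\ref{thm:minimax}). As a by-product, the EME is minimax up to a
universal constant (Theorem~\ref{thm:const}).

\paragraph{Related work.}
The proofs of \citet{CKW25} are the only earlier ones we know of, and we take
from them both the random reflections and the step with a bump. Step profiles
were already central in \citet{BV24}, whose Section~3.4 derives the lower
bound $1\wedge(\sqrt{S/n}\vee T/n)$ for the EME itself. Reversing one sign
and averaging is the device behind Assouad's lemma \citep[see][]{Yu97}. The
criterion $\sum_j\dot p_j^{\,n}<\infty$ appears in
\citet[Lemmas 2 and 3]{CK23}, who credit it to Berend. Our use of Jensen's
inequality reproves a known form of Fano's inequality that remains useful for
two hypotheses \citep[Eq.~(11) of the arXiv version]{GMS20}. Among later
works, \citet{DDH25} study learnability without the symmetry assumption, and
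\citet{CKL26} study the estimation of discrete distributions in the same
norm.

\paragraph{Notation.}
Logarithms are natural, and $\wedge,\vee$ denote minimum and maximum. An
\emph{estimator} is a measurable map
$\tilde p:(\{0,1\}^\N)^n\to[0,1]^\N$. A family $\calP\subset[0,1]^\N$ is
\emph{learnable} if there are estimators, one for each $n$, with
$\E\nrm{\tilde p-p}\to0$ for every $p\in\calP$. For $b\in\{-1,1\}^\N$, the
\emph{reflection} $p^b$ has entries $\frac12+b_j(p_j-\frac12)$. A family is
\emph{strongly symmetric} if it is closed under all reflections, and
\emph{decaying} if $\dot p_j\to0$ for each of its members.

Given $s,t>0$, define the non-increasing envelope
\[
w_j=\min\Big\{\frac12,\ \frac{s}{\log(j+1)},\ (j+1)^{-1/t}\Big\}.
\]
By the definitions of $S$ and $T$, we have $p\in\calP_{s,t}$ whenever some
rearrangement of $\dot p$ is termwise at most $w$. Finally, put
\[
s_*(t)=\max_{x\ge\log2}x\mathe^{-x/t}=
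\begin{cases}
t/\mathe,& t\ge\log2,\\
2^{-1/t}\log2,& t\le\log 2.
\end{cases}
\]
If $T(p)<t'$, then a rearrangement of $\dot p$ lies below $(j+1)^{-1/t'}$,
and so $S(p)\le s_*(t')$. Letting $t'\downarrow t$ shows that
$\calP_{s,t}=\calP_{s\wedge s_*(t),\,t}$. Thus the normalization
$s\le s_*(t)$ excludes none of the classes.

\section{Main Results}

We begin with learnability.

\begin{theorem}[Learnable families]\label{thm:learn}
Let $\calP\subset[0,1]^\N$ be strongly symmetric and learnable. Then
$T(p)<\infty$ for every $p\in\calP$ with $\limsup_j\dot p_j<\frac12$.
\end{theorem}

\paragraph{Remark.}
For a decaying family the last condition always holds, and we obtain
Theorem~1 of \citet{CKW25}.

\medskip
The central result is the lower bound on the risk.

\begin{theorem}[Minimax bound]\label{thm:minimax}
Write $r=\sqrt{s/n}\vee(t/n)$. For all $n\in\N$, $t>0$ and $0<s\le s_*(t)$,
\begin{equation}\label{eq:main}
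R_n(s,t)\ge\frac1{432}\min\{1,s,r\}.
\end{equation}
In particular, if $t\ge\log 2$ and $2/n\le s/t\le1/\mathe$, then
\begin{equation}\label{eq:clean}
R_n(s,t)\ge\frac1{432}\left(1\wedge\Big(\sqrt{\frac sn}\vee\frac tn\Big)\right).
\end{equation}
\end{theorem}

\paragraph{Remark.}
Put $z=t/s$. Theorem~2 of \citet{CKW25}, as printed in the arXiv version,
asserts that for some universal $c,c',C>0$,
\begin{equation}\label{eq:old}
R_n(s,t)\ge1\wedge\Big(c\sqrt{\frac sn}\vee Q\,\frac tn\Big),
\qquad Q=C\Big(1+\frac{\log z}{\log\log z}\Big)^{-1},
\end{equation}
provided that
\begin{equation}\label{eq:range}
\frac{c'\log n}{n}\le\frac st\le\frac1\mathe
\qquad\text{and}\qquad
n\ge\frac{C^{-1}\,tz\log z}{z^{1-t/\log2}\log z-1}.
\end{equation}
Note that $Q\le C$. The bound \eqref{eq:clean} replaces $Q$ by a constant and
needs no second condition on $n$, as those authors anticipated. The remaining
differences are the constant in front of the leading $1$ and the treatment of
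small $t$. Both are forced, as the next proposition shows. It plays no part
in the proofs of the theorems.

\begin{proposition}[Extreme parameters]\label{prp:ends}
Let $s,t>0$ and $W=\sum_jw_j\in(0,\infty]$.
\begin{enumerate}
\item[(a)] $R_n(s,t)\le\frac12$, with equality if $t\ge n$.
\item[(b)] If $t\le\log2$ and $n\ge3$, then
$R_n(s,t)\le12s\wedge3\sqrt{s_*(t)/n}$.
\item[(c)] $\frac1{12}(1\wedge W)\le R_1(s,t)\le2(1\wedge W)$.
\end{enumerate}
\end{proposition}

\paragraph{Remark.}
Fix a large $n$ and let $s=t/\mathe^2$. Then \eqref{eq:range} holds for all
large $t$, where its last fraction is negative, and for all small $t$, where
that fraction tends to $0$. But \eqref{eq:old} contradicts (a) as
$t\to\infty$, and contradicts (b) as $t\to0$. So the printed statement needs
a correction.

Nothing that is true in it is lost here. Take $c'=3$, so that
\eqref{eq:range} implies either $n=1$, or $n\ge3$ and $s/t\ge2/n$.
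\begin{itemize}
\item Let $n\ge3$ and $t\ge\log2$. If $t\le n$, then $r\le1$, and
\eqref{eq:clean} gives \eqref{eq:old} exactly as printed, with $c=C=1/432$.
If $t\ge n$, the risk has its largest possible value $\frac12$, by (a).
\item Let $n\ge3$ and $t<\log2$, so that $r=\sqrt{s/n}\le1$. Suppose that
\eqref{eq:old} holds at $(n,s,t)$ with some $c\le1$. Then (b) forces
$s\ge cr/12$ and $s\wedge s_*(t)\ge c^2s/9$. The minimum in \eqref{eq:main},
evaluated at $s\wedge s_*(t)$, is therefore at least $c^3r/108$. Hence
Theorem~\ref{thm:minimax} gives \eqref{eq:old} there, with constants
depending only on $c$.
\item For $n=1$, part (c) determines the risk up to constants.
\end{itemize}

The lemma behind Theorem~\ref{thm:minimax} also matches the risk of the EME,
with no logarithmic gap.

\begin{theorem}[Optimality up to a constant]\label{thm:const}
If $n\ge2$, $t\ge1$ and $s/t\ge(\log n)/n$, then
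\[
\sup_{p\in\calP_{s,t}}\Delta_n(p)\le3456\,R_n(s,t).
\]
\end{theorem}

\paragraph{Open problems.}
We have not optimized the constants, and we do not know the best one in
Theorem~\ref{thm:const}. It would also be interesting to find the order of
$R_n(s,t)$ throughout the range $s/t<(\log n)/n$.

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:learn}}\label{sec:one}

\begin{lemma}[One reversed sign]\label{lem:flip}
Let $p\in[0,1]^\N$, $\gamma>0$ and $K=\{k:\dot p_k\le\frac12-\gamma\}$. Draw
independent uniform signs $b$, and then $n$ samples from $\mu(p^b)$. For any
estimator $\tilde p$, the probability $\alpha$ that
$\nrm{\tilde p-p^b}<\gamma$ satisfies
\[
\alpha\le\Big(1+\sum_{k\in K}\dot p_k^{\,n}\Big)^{-1}.
\]
\end{lemma}

\begin{proof}
Let $\P_b$ be the law of the sample given $b$, let
$A_b=\{\nrm{\tilde p-p^b}<\gamma\}$, and let $b^k$ be $b$ with its $k$th sign
reversed. The events $A_b$ and $A_{b^k}$, $k\in K$, are pairwise disjoint,
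since their centers are at least $2\gamma$ apart.

The product measures $\P_b$ and $\P_{b^k}$ differ only on the $n$ bits in
coordinate $k$. Each pattern of these bits has probability at least
$\dot p_k^{\,n}$ under $\P_b$, and at most $1$ under $\P_{b^k}$. Hence
$\P_b\ge\dot p_k^{\,n}\,\P_{b^k}$, and
\[
1\ \ge\ \P_b(A_b)+\sum_{k\in K}\P_b(A_{b^k})
\ \ge\ \P_b(A_b)+\sum_{k\in K}\dot p_k^{\,n}\,\P_{b^k}(A_{b^k}).
\]
Now average over $b$. Each $b^k$ is uniform as well, so every probability on
the right averages to $\alpha$.
\end{proof}

Take $p$ as in the theorem, and choose $\gamma>0$ so that $K$ is cofinite.
Every $p^b$ lies in $\calP$, so for the estimators that learn $\calP$,
Markov's inequality gives $\P_b(A_b)\to1$ for each $b$. By bounded
convergence, $\alpha>0$ for some $n$. For this $n$, Lemma~\ref{lem:flip}
shows that $Z:=\sum_j\dot p_j^{\,n}$ is finite.

List the positive entries of $\dot p$ in non-increasing order. If there are
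zero entries, insert them in the even positions until one of the two lists
runs out, and then continue with the other. The resulting rearrangement
$(x_i)$ satisfies $ix_i^n\le2Z$ and $x_i\le\frac12$. So the ratios
$\log(i+1)/\log(1/x_i)$ are finite, with upper limit at most $n$, and
$T(p)<\infty$.
\QED

\subsection{Proof of Theorem~\ref{thm:minimax}}\label{sec:two}

\begin{lemma}[One bump]\label{lem:bump}
Let $s,t>0$. If $j\in\N$ and $0<\delta\le w_1$ satisfy
\[
n\delta\log(1+\delta/w_j)\le\log(j+1),
\]
then $R_n(s,t)\ge\delta/144$.
\end{lemma}

\begin{proof}
Put $M=j+1$, $q=w_j/2$, $\eps=\delta/12$ and $a=q+\eps$, so that
$a\le w_1\le\frac12$. Let $p^{(0)}$ equal $q$ in its first $j$ coordinates
and $0$ elsewhere. For $1\le k\le j$, obtain $p^{(k)}$ by raising coordinate
$k$ to $a$. Once sorted, these $M$ sequences lie below $w$, so they belong to
$\calP_{s,t}$. Write $\P_k$ for the law of the sample under $p^{(k)}$.

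Fix an estimator. The $M$ events $A_k=\{\nrm{\tilde p-p^{(k)}}<\eps/2\}$ are
disjoint, so we may fix $k\in\{0,\dots,j\}$ with $\P_0(A_k)\le1/M$. Let
$\Lambda=d\P_k/d\P_0$, which is positive. Then $\E_k\log\Lambda$ is $0$ if
$k=0$ and $nh(a\Vert q)$ otherwise, where
$h(a\Vert q)=a\log\frac aq+(1-a)\log\frac{1-a}{1-q}\ge0$. Since $1-a\ge q$,
\[
h(a\Vert q)+h(q\Vert a)
=\eps\log\Big(1+\frac\eps q\Big)+\eps\log\Big(1+\frac\eps{1-a}\Big)
\le\frac\delta6\log\Big(1+\frac\delta{w_j}\Big).
\]
Thus $\E_k\log\Lambda\le\frac16\log M$. Let $F$ equal $M$ on $A_k$ and $1$
elsewhere. By Jensen's inequality,
\[
\P_k(A_k)\log M-\E_k\log\Lambda
=\E_k\log\frac F\Lambda
\le\log\E_0F
\le\log\Big(2-\frac1M\Big)
\le\frac23\log M,
\]
where the last step uses $\frac32\le2^{2/3}$ and $2\le3^{2/3}$. Hence
$\P_k(A_k)\le\frac56$, and the risk at $p^{(k)}$ is at least
$\frac16\cdot\frac\eps2=\delta/144$.
\end{proof}

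On $[t\vee\log2,\infty)$, the function $x\mathe^{-x/t}$ decreases
continuously from $s_*(t)$ to $0$, so it equals $s$ at some point $L$ of this
interval. With $u=\mathe^{-L/t}\le1/\mathe$, we have
\begin{equation}\label{eq:meet}
L=\frac su=t\log\frac1u.
\end{equation}
We apply Lemma~\ref{lem:bump} with
\[
j+1=\lfloor\mathe^L\rfloor\ge2,\qquad\delta=\tfrac13\min\{1,s,r\}.
\]
From $j+1\le\mathe^L\le(j+1)^2$ we get $w_j\ge u$ and $\log(j+1)\ge L/2$.
Also $\delta\le w_1$, because $2^{-1/t}$ is at least $1/\mathe$ when
$t\ge\log2$, and at least $s$ otherwise. Finally $u+\delta\le1$, so
\eqref{eq:meet} gives
\[
n\delta\log\Big(1+\frac\delta{w_j}\Big)
\le n\delta\min\Big\{\frac\delta u,\ \log\frac1u\Big\}
=L\min\Big\{\frac{n\delta^2}s,\ \frac{n\delta}t\Big\}
\le\frac L3\le\log(j+1).
\]
Here we used that $3\delta$ is at most one of $\sqrt{s/n}$ and $t/n$. The
lemma now yields \eqref{eq:main}. Under the assumptions of \eqref{eq:clean}
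we have $(1\vee t)/n\le s\le s_*(t)$, so $r\le s$ and \eqref{eq:clean}
follows.
\QED

\subsection{Proof of Theorem~\ref{thm:const}}

Let $\delta_j>0$ solve $n\delta_j\log(1+\delta_j/w_j)=\log(j+1)$, and put
$\delta=\sup_j\delta_j$. We show that both risks are of order
$1\wedge\delta$.

\paragraph{Step 1: The minimax risk.}
The ratio $3s/w_j$ is at least $3\log2>\mathe-1$. Since $3s\ge1/n$, it is
also at least $(j+1)^{1/t}/n$. Therefore
\[
\log\Big(1+\frac{3s}{w_j}\Big)
\ge1\vee\Big(\frac{\log(j+1)}t-\log n\Big)
\ge\frac{\log(j+1)}{t(1+\log n)}
\ge\frac{\log(j+1)}{3ns}.
\]
So $\delta\le3s$. As $t\ge1$, it follows that
$w_1\ge\frac12\wedge s\ge(1\wedge\delta)/3$. Applying Lemma~\ref{lem:bump} to
$\delta_j\wedge w_1$ for each $j$, we obtain
\[
R_n(s,t)\ge\frac{\delta\wedge w_1}{144}\ge\frac{1\wedge\delta}{432}.
\]

\paragraph{Step 2: The risk of the EME.}
We sum tails, as in \citet[Proposition 12]{BV24}. Let $p\in\calP_{s,t}$.
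Coordinates with $\dot p_j=0$ are estimated exactly. By
Lemma~\ref{lem:env}, the others can be listed so that the $j$th has variance
at most $w_j$. Lemma~\ref{lem:bennett} and a union bound give, for $x\ge1$,
\[
\P(\nrm{\hat p-p}>x\delta)\le2\sum_{j\ge1}(j+1)^{-x/2}.
\]
Integrating over $x\ge4$,
\[
\Delta_n(p)\le4\delta+4\delta\sum_{j\ge1}\frac1{(j+1)^2\log(j+1)}\le8\delta.
\]
Since also $\Delta_n(p)\le1$, we conclude that
$\Delta_n(p)\le8(1\wedge\delta)\le3456\,R_n(s,t)$.
\QED

\subsection{Proof of Proposition~\ref{prp:ends}}

The class $\calP_{s,t}$ is strongly symmetric. By Lemma~\ref{lem:env}, its
members satisfy $\sup_j\dot p_j\le w_1$ and $\sum_j\dot p_j\le W$.

(a) The constant estimator $\frac12$ has risk at most $\frac12$. If $t\ge n$,
the sequence $p_j=\eta(j+1)^{-1/n}$ lies below $w$ for all small $\eta>0$,
and $\sum_jp_j^n=\infty$. Lemma~\ref{lem:flip} with $\gamma=\frac12-\eta$
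gives $\alpha=0$, so $R_n(s,t)\ge\frac12-\eta$. Let $\eta\downarrow0$.

(b) For $t\le\log2$,
\[
W\le2^{-1/t}+\int_2^\infty y^{-1/t}\,dy
=2^{-1/t}\Big(1+\frac{2t}{1-t}\Big)
\le6\cdot2^{-1/t}\le9s_*(t)\wedge\frac6\mathe.
\]
Bounding the supremum norm by the Euclidean norm, the EME has risk at most
$\sqrt{W/n}\le3\sqrt{s_*(t)/n}$. Next, estimate each $p_j$ by the majority of
its first three bits. This differs from the point of $\{0,1\}$ nearest to
$p_j$ with probability at most $3\dot p_j^{\,2}$. The risk of this estimator
is therefore at most $w_1+3w_1W\le8w_1\le12s$.

(c) Lemma~\ref{lem:flip} with $p=w/2$ and $\gamma=\frac14$ gives
\[
R_1(s,t)\ge\frac14\Big(1-\frac1{1+W/2}\Big)\ge\frac{1\wedge W}{12}.
\]
For the upper bound,
$\Delta_1(p)\le1\wedge\sum_j2p_j(1-p_j)\le2(1\wedge W)$.
\QED

\subsection{Auxiliary lemmas}

These are needed only for Theorem~\ref{thm:const} and
Proposition~\ref{prp:ends}.

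\begin{lemma}\label{lem:env}
If $p\in\calP_{s,t}$, then $\dot p_j\to0$, and the positive entries
$y_1\ge y_2\ge\cdots$ of $\dot p$ satisfy $y_j\le w_j$.
\end{lemma}

\begin{proof}
Finiteness of $S(p)$ implies $\dot p_j\to0$. Every permutation puts one of
the $j$ largest entries in position $j$ or later. Hence
$y_j\log(j+1)\le S(p)\le s$ and $\log(j+1)/\log(1/y_j)\le T(p)\le t$.
\end{proof}

\begin{lemma}[\citealp{Ben62}]\label{lem:bennett}
Let $\xi_1,\dots,\xi_n$ be independent and centered, with $|\xi_i|\le1$ and
variances at most $v$, where $v>0$. Put $\varphi(x)=(1+x)\log(1+x)-x$. For
every $y>0$,
\[
\P\Big(\Big|\frac1n\sum_{i=1}^n\xi_i\Big|\ge y\Big)
\le2\mathe^{-nv\varphi(y/v)}
\le2\exp\Big(-\frac{ny}2\log\Big(1+\frac yv\Big)\Big).
\]
\end{lemma}

The second inequality follows from $\log(1+x)\ge2x/(2+x)$ for $x\ge0$.

\begin{thebibliography}{9}

\bibitem[Bennett(1962)]{Ben62}
G.~Bennett.
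Probability inequalities for the sum of independent random variables.
\emph{Journal of the American Statistical Association}, 57:33--45, 1962.

\bibitem[Blanchard and Vor\'a\v{c}ek(2024)]{BV24}
M.~Blanchard and V.~Vor\'a\v{c}ek.
Tight bounds for local Glivenko-Cantelli.
In \emph{Algorithmic Learning Theory}, PMLR 237:179--220, 2024.
arXiv:2308.01896.

\bibitem[Cohen and Kontorovich(2023)]{CK23}
D.~Cohen and A.~Kontorovich.
Local Glivenko-Cantelli.
In \emph{Conference on Learning Theory}, PMLR 195:715, 2023.
Full version: arXiv:2209.04054.

\bibitem[Cohen et~al.(2025)]{CKW25}
D.~Cohen, A.~Kontorovich, and R.~Weiss.
The empirical mean is minimax optimal for local Glivenko-Cantelli.
In \emph{International Conference on Machine Learning},
PMLR 267:11173--11184, 2025. arXiv:2410.02835.

\bibitem[Cohen et~al.(2026)]{CKL26}
D.~Cohen, A.~Kontorovich, and Y.~Livshitz.
Improved distribution estimation in $\ell_\infty$.
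arXiv:2605.30509, 2026.

\bibitem[Devale et~al.(2025)]{DDH25}
T.~Devale, P.~Devulapalli, and S.~Hanneke.
Uniform convergence beyond Glivenko-Cantelli.
arXiv:2510.21506, 2025.

\bibitem[Gerchinovitz et~al.(2020)]{GMS20}
S.~Gerchinovitz, P.~M\'enard, and G.~Stoltz.
Fano's inequality for random variables.
\emph{Statistical Science}, 35(2):178--201, 2020. arXiv:1702.05985.

\bibitem[Yu(1997)]{Yu97}
B.~Yu.
Assouad, Fano, and Le Cam.
In \emph{Festschrift for Lucien Le Cam}, pages 423--435. Springer, 1997.

\end{thebibliography}

\end{document}
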